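\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\title{Feature Selection for Ridge Regression with Spectrum-Optimal Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, unsupervised feature selection algorithm for regularized least squares classification and ridge regression. It preserves all predictions in the span of the training set to accuracy $\eps$ with $O(N_\eps)$ features, where $N_\eps$ is an explicit function of the singular values. This is never worse than the known bound $O(d_\lambda/\eps^2)$, where $d_\lambda$ is the effective dimension. If the squared singular values decay like $j^{-p}$ with $p>1$, the dependence on $\eps$ improves from $\eps^{-2}$ to $\eps^{-2/p}$. We prove a matching lower bound for every spectrum once $\eps$ is below an explicit threshold. For preserving the ridge regression cost we obtain matching bounds for every spectrum and essentially every $\eps$. We also determine the worst-case error caused by the part of a test point outside the training span, and show that the deterministic bound previously stated for this part does not hold.
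\end{abstract}

\section{Introduction}

Regularized least squares classification (RLSC) fits ridge regression to $\pm1$ labels. When there are many more features than training points, one would like to keep a few features, chosen without looking at the labels, and still obtain nearly the same classifier.

\citet{PD} proposed to choose the features by the spectral sparsification algorithm of \citet{BSS}. Let $X\in\R^{d\times n}$ hold $n$ points with $d$ features, and let $\kappa_X=\sigma_{\max}/\sigma_{\min}$ be its condition number. Write a test point as $q=X\alpha+U^\perp\beta$, where the second part is orthogonal to the training set. Their main theorem states that, with $O(n/\eps^2)$ rescaled features, the classification functions $f$ and $\tilde f$ before and after selection satisfy
\begin{equation}\label{eq:PD}
|\tilde f(q)-f(q)|\le 2\eps\kappa_X\norm{\alpha}\norm{y}+\frac{2\eps}{\sigma_{\min}}\norm{\beta}\norm{y},
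\end{equation}
where $y$ is the label vector. For the first term, later work on approximate matrix multiplication \citep{CNW} allows one to remove $\kappa_X$ and to replace $n$ by the effective dimension. The factor $\eps^{-2}$ remains.

That factor is known to be necessary for sparsifying matrices with a flat spectrum, but data matrices seldom have one. We ask how many features are needed when the whole spectrum is given, and answer the question up to a constant factor.

\section{Our Contributions}

Let $\sigma_1\ge\dots\ge\sigma_\rho>0$ be the nonzero singular values of $X$ and let $\lambda\ge0$ be the regularization parameter. Put
\[
h_j=\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad d_\lambda=\sum_j h_j .
\]
For positive numbers $g_1\ge\dots\ge g_\rho$ define
\begin{equation}\label{eq:N}
N(g)=\sum_{b=1}^{\rho}\mu_b,\qquad \mu_b=\max_{1\le a\le b}\ \min\{a,\ g_ag_b\}.
\end{equation}
The \emph{score} of direction $j$ is $h_j+h_j(1-h_j)/\eps$. We write $N_\eps$ for the value of $N$ on the scores, sorted in decreasing order.

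\paragraph{Fewer features.}
We select $O(N_\eps)$ features in deterministic polynomial time so that $|\tilde f(X\alpha)-f(X\alpha)|\le\eps\norm\alpha\norm y$ for all $\alpha$ and $y$ (Theorem~\ref{thm:main}). Table~\ref{tab} compares this with earlier bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Spectrum & Paul--Drineas & Via Cohen et al.\ (2016) & This paper\\ \hline
arbitrary & $n/\eps^2$ & $d_\lambda/\eps^2$ & $N_\eps\le 2d_\lambda/\eps^2$\\
$\sigma_j^2=\lambda(k/j)^p$, $p>1$ & $n/\eps^2$ & $k/\eps^2$ & $\min\{k/\eps^2,\ k^{2-1/p}\eps^{-2/p}\}$\\
$\sigma_j^2=\lambda e^{k-j}$ & $n/\eps^2$ & $k/\eps^2$ & $\min\{k/\eps^2,\ (k+\log\frac1\eps)^2\}$\\ \hline
\end{tabular}
\caption{Number of features for test points in the training span, up to constants (which may depend on $p$). The Paul--Drineas error bound has an extra factor $\kappa_X$.}
\label{tab}
\end{table}

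\paragraph{Optimality for each spectrum.}
For any prescribed singular values, any $\lambda>0$ and any $\eps\le h_1(1-h_1)/30$, there is a training set with these singular values on which every selection needs $\Omega(N_\eps)$ features. Theorem~\ref{thm:lower} proves this under a weaker condition on $\eps$. For preserving the ridge regression cost within $1\pm\eps$, the answer is $\Theta(N(h/\eps))$ for every spectrum and every $\eps\le h_1/20$ (Theorem~\ref{thm:ridge}).

\paragraph{Test points outside the span.}
No deterministic selection that sees only $X$ can satisfy \eqref{eq:PD} in general. The factor $\eps$ in the second term has to be replaced by $\sqrt{d/r}$, where $r$ is the number of selected features. With randomization, the correct factor is $\sqrt{d_\lambda/r}$ in root mean square. Theorem~\ref{thm:main} attains both factors, and Theorem~\ref{thm:out} shows that neither can be improved in the worst case.

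\section{Background and Related Work}

\subsection{Notation}
The symbol $\norm\cdot$ denotes the Euclidean or spectral norm, and $\norm\cdot_F$ the Frobenius norm. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$ in the positive semidefinite order. The $e_i$ are the standard basis vectors. The thin SVD of the training set is $X=U\Sigma V^T$, with $U\in\R^{d\times\rho}$ and $V\in\R^{n\times\rho}$. The columns of $U^\perp$ complete those of $U$ to an orthonormal basis, and $\sigma_{\min}=\sigma_\rho$. Set
\[
H=\diag(h_j),\qquad P=I-H,\qquad Y=UH^{1/2}.
\]
The letters $C$ and $c_0$ denote positive universal constants. Running times count exact real arithmetic operations, given the SVD. We will often use
\begin{equation}\label{eq:scale}
N(tg)\le t^2N(g)\qquad(t\ge1),
\end{equation}
which is immediate from \eqref{eq:N}.

\subsection{Matrix Sampling Formalism}
A \emph{selection of $r$ features} is a matrix $W=\diag(w)$ with $w\in\R^d_{\ge0}$ and at most $r$ nonzero entries. The sampling and rescaling matrix $R$ has rows $\sqrt{w_i}\,e_i^T$ for $w_i>0$, so $R^TR=W$. The reduced training set is $RX$ and the reduced test point is $Rq$. The kernels before and after selection are $K=X^TX$ and $\tilde K=X^TWX$.

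\subsection{RLSC Basics}
RLSC minimizes $\norm{Kx-y}^2+\lambda x^TKx$ over $x\in\R^n$. The resulting classification functions are
\[
f(q)=q^TX(K+\lambda I)^{+}y,\qquad \tilde f(q)=q^TWX(\tilde K+\lambda I)^{+}y,
\]
where $^+$ is the pseudoinverse. Let $E=Y^T(W-I)Y$. Then
\[
V^T\tilde KV+\lambda I=(\Sigma^2+\lambda I)^{1/2}(I+E)(\Sigma^2+\lambda I)^{1/2}.
\]
Suppose that $I+E\succ0$, which is automatic if $\lambda>0$. Apply the identity $A(A+\lambda I)^{-1}=I-\lambda(A+\lambda I)^{-1}$ to $A=V^T\tilde KV$ and to $A=\Sigma^2$. For $q=X\alpha+q_\perp$ with $q_\perp=U^\perp\beta$, this gives
\begin{align}
\tilde f(q)-f(q)&=\alpha^TV\Delta V^Ty+q_\perp^TWY(I+E)^{-1}(\Sigma^2+\lambda I)^{-1/2}V^Ty,\label{eq:id}\\
\Delta&=P^{1/2}\left(I-(I+E)^{-1}\right)P^{1/2}.\nonumber
\end{align}

\subsection{Ridge Regression Basics}
For $\lambda>0$ and a response $y\in\R^n$, the optimal cost of ridge regression is
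\[
\cost_K(y)=\min_{v\in\R^d}\ \norm{X^Tv-y}^2+\lambda\norm v^2=\lambda y^T(K+\lambda I)^{-1}y .
\]
With $\zeta=P^{1/2}V^Ty$ we have
\begin{equation}\label{eq:cost}
\cost_{\tilde K}(y)-\cost_K(y)=\zeta^T\left((I+E)^{-1}-I\right)\zeta,\qquad \norm\zeta^2\le\cost_K(y).
\end{equation}
The last inequality is an equality when $y$ is in the range of $V$.

\subsection{Related Work}
\citet{Das} proved a bound of the form \eqref{eq:PD} for leverage-score sampling, with a logarithmic factor more features than \citet{PD}. Sampling by ridge leverage scores replaces $n$ by $d_\lambda$ \citep{AM,CMM,CYD}. The best general deterministic bound that we know follows from \citet{CNW}, who build on \citet{KMST}. Applied to $Y$, their theorem gives $\norm E\le\eps$ with $O(d_\lambda/\eps^2)$ features. At the other extreme, Carath\'eodory's theorem preserves $K$ exactly with $O(\rho^2)$ features; see \citet{MJF}. Our bound is at most a constant times each of these.

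\citet{McC} selects few features deterministically when the ridge leverage scores decay, which is an assumption on the singular vectors. \citet{KW} construct deterministic coresets of $O(d_\lambda/\eps)$ \emph{data points}. Those depend on the response and control the cost of the computed solution. The $\eps^{-2}$ lower bounds for graph sparsification \citep{BSS,AKW} correspond to a flat spectrum.

Our tools come from discrepancy theory. \citet{RR} obtained sparsifiers by repeated partial coloring, \citet{JRT} added linear constraints, and \citet{LWZ} made the method deterministic. Section~\ref{sec:sim} follows their scheme, with a weighted barrier in the spirit of \citet{KMST} and \citet{CNW}. What we add there is that families with different accuracies can share one selection at the sum of their costs. Matching leading components exactly and approximating the rest is familiar from kernel quadrature \citep{HOL}, and our set of exactly matched entries resembles the hyperbolic cross of approximation theory. The main new steps are the formula \eqref{eq:N}, the decomposition that attains it without logarithmic loss, and the matching lower bound.

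\section{Our Main Tools}

\subsection{Simultaneous Spectral Sparsification}\label{sec:sim}

In this subsection $\ell$ ranges over a finite set of families of matrices. The matrix size may depend on $\ell$. Let $C_1=4802$.

\begin{lemma}\label{lem:color}
Let $m\ge40$ and let $A_{\ell1},\dots,A_{\ell m}\succeq0$ have sum $B_\ell$. Suppose that $\Lambda_\ell\ge\max\{1,\norm{B_\ell}\}$ and $\sum_\ell\Lambda_\ell\tr B_\ell\le m$. Let $S\subseteq\R^m$ be a subspace of codimension at most $m/20$. In deterministic polynomial time one can find $x\in S\cap[-1,1]^m$, with at least $3m/4$ coordinates in $\{\pm1\}$, such that $\norm{\sum_ix_iA_{\ell i}}\le C_1$ for every $\ell$.
\end{lemma}

\begin{proof}
Write $A_\ell(x)=\sum_ix_iA_{\ell i}$. For each $\ell$ and each sign let $M=(uI\mp A_\ell(x))^{-1}$. Below, $\sum^*$ is the sum over $\ell$ and both signs, and we drop the subscript $\ell$. Define
\[
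\Phi(x,u)=\sum\nolimits^*\Lambda\tr(BM).
\]
We maintain $\Phi\le m$ and $\norm{A_\ell(x)}<u$ for all $\ell$. Both hold at the starting point $x=0$, $u=2$. Call a coordinate \emph{free} if $|x_i|<1$. Put $\eta=1/(2m)$ and $\gamma=2400\eta^2/m$. While more than $m/4$ coordinates are free, repeat the following three steps.

\emph{Move the barrier.} Increase $u$ by $\gamma$. From now on $M$ refers to the new $u$. Since $M_{\rm old}-M=\gamma M_{\rm old}M\succeq\gamma M^2$, we have
\[
\Phi\le m-\gamma D,\qquad D=\sum\nolimits^*\Lambda\tr(BM^2).
\]

\emph{Choose a direction.} Consider the positive semidefinite quadratic form
\[
Q(v)=\sum\nolimits^*\Lambda\norm{M^{1/2}A(v)MB^{1/2}}_F^2 .
\]
Since $A_iMA_i\preceq\tr(MA_i)A_i$, we have $Q(e_i)\le\phi_i\psi_i$, where
\[
\phi_i=\sum\nolimits^*\Lambda\tr(MA_i),\qquad \psi_i=\sum\nolimits^*\tr(MBMA_i).
\]
Here $\sum_i\phi_i=\Phi\le m$. Also $\sum_i\psi_i\le D$, because $B\preceq\Lambda I$. By Markov's inequality, there is a set $J$ of at least $m/4-m/10=3m/20$ free coordinates with $\phi_i\le20$ and $\psi_i\le20D/m$.

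Consider the vectors in $S$ that are supported on $J$ and orthogonal to $x$ and $\nabla_x\Phi$. They form a space of dimension at least $|J|-m/20-2\ge|J|/3$. The sum of $Q$ over an orthonormal basis of this space is at most $\sum_{i\in J}Q(e_i)\le400|J|D/m$. So some basis vector $v$ has $Q(v)\le1200D/m$.

\emph{Move the point.} Replace $x$ by $x+tv$, with $t\in(0,\eta]$ as large as the cube permits. Let $Z=\pm tM^{1/2}A(v)M^{1/2}$. From $\pm A(v)\preceq B$ and $\Lambda\ge1$ we get $\norm Z\le\eta\tr(BM)\le\eta m=1/2$. The new inverse $M^{1/2}(I-Z)^{-1}M^{1/2}$ is therefore positive definite, and $(I-Z)^{-1}\preceq I+Z+2Z^2$. The linear terms sum to zero since $v\perp\nabla_x\Phi$. So $\Phi$ grows by at most $2\eta^2Q(v)\le\gamma D$, and both invariants are kept.

The quantity $\norm x^2\le m$ never decreases. Each iteration either increases it by $\eta^2$ or removes a free coordinate. Hence there are at most $2m/\eta^2=8m^3$ iterations, and at the end $u\le2+2m\gamma/\eta^2=C_1$.
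\end{proof}

\begin{lemma}\label{lem:sim}
Let $A_{\ell1},\dots,A_{\ell d}\succeq0$ have sum $B_\ell$, and let $\Lambda_\ell\ge\max\{1,\norm{B_\ell}\}$. Fix $m_0$ linear functionals on $\R^d$ and a strictly positive probability vector $\pi\in\R^d$. Put
\[
\Gamma=1+m_0+\sum_\ell\Lambda_\ell\tr B_\ell,
\]
and let $r\ge(32C_1)^2\Gamma$. In deterministic polynomial time one can find $w\ge0$ with at most $r$ nonzero entries such that:
\begin{itemize}
\item[(a)] the $m_0$ functionals vanish on $w-\mathbf 1$;
\item[(b)] $\norm{\sum_i(w_i-1)A_{\ell i}}\le1$ for every $\ell$;
\item[(c)] $w_i\le\max\{1,4/(r\pi_i)\}$ for every $i$.
\end{itemize}
A randomized variant has these properties on every run, and also satisfies
\begin{itemize}
\item[(d)] $\Ex\left(\sum_i(w_i-1)\xi_i\right)^2\le\frac{640}{r}\sum_i\xi_i^2/\pi_i$ for every fixed $\xi\in\R^d$.
\end{itemize}
\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm 1: Simultaneous sparsification.}
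Start with $w=\mathbf1$. While the support size $s$ of $w$ exceeds $r$, do the following.
\begin{enumerate}
\item Call \emph{active} the $m=\lceil s/2\rceil$ indices in the support with the smallest $\pi_iw_i$. Put $\omega=\sqrt{m/(2\Gamma)}$.
\item Let $S$ consist of the vectors $x$ on the active indices such that $\sum_ix_i=0$ and the update $w_i\leftarrow w_i(1+x_i)$ preserves the $m_0$ functionals, $\sum_i\pi_iw_i$, and $\sum_{\ell,i}\Lambda_\ell w_i\tr A_{\ell i}$.
\item Obtain $x\in S$ from Lemma~\ref{lem:color}, applied to the active matrices $\omega w_iA_{\ell i}$ with bounds $2\omega\Lambda_\ell$.

\emph{Randomized variant:} compute $\lceil m/40\rceil$ such vectors, each constrained to be orthogonal to the earlier ones. Let $x$ be a uniformly random one of them, multiplied by a uniformly random sign.
\item Set $w_i\leftarrow w_i(1+x_i)$ for the active $i$.
\end{enumerate}
\end{framed}

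\begin{proof}
We analyze Algorithm 1. Suppose that (b) holds at the start of a round. Then $\norm{\sum_iw_iA_{\ell i}}\le2\Lambda_\ell$, and the weighted sum of traces in Lemma~\ref{lem:color} is at most $2\omega^2\Gamma=m$. Also $\omega\ge1$ and $m\ge40$. The number of linear constraints, including orthogonality, is at most $m_0+3+m/40\le m/20$. So Lemma~\ref{lem:color} applies, and the round changes each $\sum_iw_iA_{\ell i}$ by at most $C_1/\omega\le2C_1\sqrt{\Gamma/s}$ in norm.

Since $\sum_ix_i=0$, the numbers of coordinates equal to $1$ and to $-1$ differ by at most $m/4$. Each is therefore at least $m/4$, and the support shrinks to at most $7s/8$. The error accumulated up to any round is thus at most
\[
2C_1\sqrt{\Gamma/r}\,\sum_{j\ge0}(7/8)^{j/2}\le32C_1\sqrt{\Gamma/r}\le1 .
\]
This proves (b) by induction, and (a) holds by construction. Since $\sum_i\pi_iw_i=1$, an active index has $w_i\le2/(s\pi_i)$. Its weight at most doubles, which gives (c).

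In the randomized variant $w$ is a martingale. The candidates for $x$ are orthogonal and have squared norm at most $m$, so the conditional second moment matrix of $x$ is at most $40I$. A round therefore contributes conditional variance at most $80\sum_i\xi_i^2w_i/(s\pi_i)$ to $\sum_iw_i\xi_i$.

For each $j\ge0$, at most one round starts with $s\in(r(8/7)^j,r(8/7)^{j+1}]$. If there is one, it starts at the first time when $s\le r(8/7)^{j+1}$. This is a bounded stopping time, so $\Ex w_i=1$ at that time. Hence the expected sum of $w_i/s$ over all rounds is at most $\sum_j(7/8)^j/r=8/r$, and (d) follows.
\end{proof}

\subsection{Sparsification Adapted to the Spectrum}

We now approximate one matrix in its eigenbasis. Some entries are preserved exactly, at one linear constraint each. The others are cut into blocks, which are passed to Lemma~\ref{lem:sim} with geometrically decreasing tolerances.

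\begin{lemma}\label{lem:upper}
Let $z_1,\dots,z_d\in\R^\rho$ satisfy $\sum_iz_iz_i^T=\diag(g)$, where $g_1\ge\dots\ge g_\rho>0$ and $g_1\ge1$. Fix $m_0$ functionals and $\pi$ as in Lemma~\ref{lem:sim}. If $r\ge C(N(g)+m_0)$, one can find in deterministic polynomial time $w\ge0$, with at most $r$ nonzero entries, that satisfies (a), (c) and
\[
\Big\|\sum_i(w_i-1)z_iz_i^T\Big\|\le\frac12 .
\]
A randomized variant has these properties on every run and also satisfies (d).
\end{lemma}

\begin{proof}
Write $F=\sum_i(w_i-1)z_iz_i^T$ and $N=N(g)$. Note that $N\ge\mu_1=1$.

\emph{Step 1: the exact entries.} Let $\tau\ge1$ be the least power of $4$ with $\tau\ge g_1$. The \emph{levels} are $\tau,\tau/4,\dots,1/\tau$. Let $\hat g_a$ be the least level that is at least $g_a$. Then $g_a>\hat g_a/4$ unless $\hat g_a=1/\tau$. For a level $t$ put $\nu(t)=\#\{a:\hat g_a\ge t\}\ge1$. Call a pair of levels $(t,t')$ \emph{exact} if
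\[
tt'>\min\{\nu(t),\nu(t')\}.
\]
This relation is symmetric and is preserved when either level increases. No pair containing $1/\tau$ is exact.

We impose the linear constraint $F_{ab}=0$ whenever $(\hat g_a,\hat g_b)$ is exact. For such a pair with $a\le b$, we have $16g_ag_b>\nu(\hat g_a)\ge a$, and so $a\le16\mu_b$. There are thus at most $16N$ constraints.

\emph{Step 2: the blocks.} Let $c(t)$ be the largest level $t'$ for which $(t,t')$ is not exact. Then
\begin{equation}\label{eq:c}
1\le t\,c(t)\le\min\{\nu(t),\nu(c(t))\}.
\end{equation}
The right inequality is the definition. The left one is clear if $c(t)=\tau$. Otherwise $(t,4c(t))$ is exact, so $4tc(t)>1$, and $tc(t)$ is a power of $4$.

By symmetry, $t'\le c(t)$ if and only if $t\le c(t')$. Hence $c$ is nonincreasing, $c(c(t))\ge t$, and $c(c(c(t)))=c(t)$. Let $c_1<\dots<c_L$ be the values of $c$. On these values $c$ is an order-reversing involution, so $c(c_j)=c_{L+1-j}$. Partition the indices into the possibly empty sets
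\[
I_j=\{a:c(\hat g_a)=c_j\},\qquad\text{and put}\quad T_j=\sum_{a\in I_j}g_a .
\]
Suppose that $a\in I_j$, $b\in I_l$ and $(\hat g_a,\hat g_b)$ is not exact. Then $\hat g_b\le c_j$, and applying $c$ gives $c_l\ge c_{L+1-j}$. So the block $F_{I_j,I_l}$ vanishes unless
\[
s:=j+l-L-1\ge0 .
\]
For $a\in I_j$ we have $g_a\le c(c(\hat g_a))=c_{L+1-j}$. When $s\ge0$, also $c_{L+1-j}=c_{l-s}\le4^{-s}c_l$. Together with symmetry and \eqref{eq:c}, this gives
\begin{equation}\label{eq:blocks}
g_a\le4^{-s}c_l\ \ (a\in I_j),\qquad g_b\le4^{-s}c_j\ \ (b\in I_l),\qquad 4^{-s}c_jc_l\ge1 .
\end{equation}

\emph{Step 3: the total weight.} We claim that
\begin{equation}\label{eq:mass}
\sum_jc_jT_j=\sum_bc(\hat g_b)g_b\le32N .
\end{equation}
Fix a level $t$ and consider the indices $b$ with $\hat g_b=t$. If $t$ or $c(t)$ equals $1/\tau$, then $c(t)g_b\le\min\{1,4g_1g_b\}\le4\mu_b$.

Otherwise let $a=\min\{b,\nu(c(t))\}$. Then $g_a\ge c(t)/4$ and $g_b\ge t/4$. By \eqref{eq:c} and $b\le\nu(t)$, we also have $a\ge tc(t)\,b/\nu(t)$. Therefore
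\[
\mu_b\ge\min\{a,g_ag_b\}\ge\frac{tc(t)}{16}\cdot\frac{b}{\nu(t)} .
\]
The indices under consideration form an interval ending at $\nu(t)$, so $b/\nu(t)$ averages at least $1/2$ over them. Since $c(t)g_b\le tc(t)$, summing over $b$ and then over $t$ proves \eqref{eq:mass}.

\emph{Step 4: sparsification.} Let $\delta_s=2^{-s/4}/13$, so that $\sum_{s\ge0}\delta_s\le1/2$. For each pair $\ell=(j,l)$ of nonempty sets with $s\ge0$, define
\[
v_{\ell i}=\begin{pmatrix}(c_j/c_l)^{1/4}(z_i)_{I_j}\\ (c_l/c_j)^{1/4}(z_i)_{I_l}\end{pmatrix},\qquad
A_{\ell i}=\frac{v_{\ell i}v_{\ell i}^T}{\delta_s},\qquad
\Lambda_\ell=\frac{2^{1-s}\sqrt{c_jc_l}}{\delta_s}.
\]
By \eqref{eq:blocks}, $\Lambda_\ell\ge1$, and both diagonal blocks of $B_\ell=\sum_iA_{\ell i}$ have norm at most $4^{-s}\sqrt{c_jc_l}/\delta_s$. Since $B_\ell\succeq0$, it follows that $\norm{B_\ell}\le\Lambda_\ell$. Moreover,
\[
\Lambda_\ell\tr B_\ell=338\cdot2^{-s/2}\,(c_jT_j+c_lT_l).
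\]
Any two of $j,l,s$ determine the third, so \eqref{eq:mass} gives $\sum_\ell\Lambda_\ell\tr B_\ell=O(N)$.

Apply Lemma~\ref{lem:sim} to these families, with the given functionals and those of Step 1. The off-diagonal block of $\sum_i(w_i-1)A_{\ell i}$ is $F_{I_j,I_l}/\delta_s$, so $\norm{F_{I_j,I_l}}\le\delta_s$. Blocks with the same $s$ lie in distinct block rows and distinct block columns. Together they form a matrix of norm at most $\delta_s$. Hence $\norm F\le\sum_s\delta_s\le1/2$.
\end{proof}

The next lemma shows that $N(g)$ is the right quantity for every $g$.

\begin{lemma}\label{lem:lower}
Let $g_1\ge\dots\ge g_\rho>0$ with $g_1\ge1$. There are finitely many vectors $z_i$ with $\sum_iz_iz_i^T=G:=\diag(g)$ such that every $w$ with $\norm{\sum_i(w_i-1)z_iz_i^T}\le1/10$ has at least $N(g)/14$ nonzero entries.
\end{lemma}

\begin{proof}
Let $\mathcal E=\{(a,b):a<b,\ g_ag_b\ge a\}$. Let $n_a$ count the pairs in $\mathcal E$ with first entry $a$, and $m_b$ those with second entry $b$. The latter are $(1,b),\dots,(m_b,b)$. Call $b\ge2$ \emph{light} if $m_b=0$, that is, if $g_1g_b<1$. Let $T$ be the sum of $g_b$ over the light indices.

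We always have $\mu_b\le m_b+1$, because $m_b+1<a\le b$ implies $g_ag_b\le g_{m_b+1}g_b<m_b+1$. For light $b$ we use $\mu_b\le g_1g_b$ instead. Hence
\begin{equation}\label{eq:split}
N(g)\le1+2|\mathcal E|+g_1T .
\end{equation}

We construct two systems of vectors $v_i$, each with $0\prec K_0:=\sum_iv_iv_i^T\preceq5G$, and set $z_i=G^{1/2}K_0^{-1/2}v_i$. Then $\sum_iz_iz_i^T=G$ and $\|K_0^{1/2}G^{-1/2}\|^2\le5$. For $w$ as in the statement, the matrix $F=\sum_i(w_i-1)v_iv_i^T$ therefore has norm at most $1/2$. Let $r$ be the support size of $w$. For both systems $r\ge1$, since $g_1\ge1$.

\emph{First system.} Take the vectors $\sqrt{g_a}\,e_a$ for all $a$, and
\[
\sqrt{g_a/n_a}\;e_a+\sqrt{g_b/m_b}\;e_b\qquad\text{for }(a,b)\in\mathcal E .
\]
The inequality $(u+v)(u+v)^T\preceq2uu^T+2vv^T$ gives $G\preceq K_0\preceq5G$. Only one vector contributes to the entry $(a,b)\in\mathcal E$. If its weight is zero, then
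\[
F_{ab}^2=\frac{g_ag_b}{n_am_b}\ge\frac{g_{m_b}g_b}{n_am_b}\ge\frac1{n_a}.
\]
If $r<|\mathcal E|/2$, some row $a$ with $n_a\ge1$ has at least $n_a/2$ such entries. Then $\norm F^2\ge1/2$, a contradiction. So $r\ge|\mathcal E|/2$.

\emph{Second system} (used only if $T>0$). Put $p_b=g_b/T$ for light $b$. Take the vectors $\sqrt{g_a}\,e_a$ for $a\ge2$, and
\[
\sqrt{g_1p_b}\;e_1+\sqrt{g_b}\;e_b\qquad\text{for light }b.
\]
These span $\R^\rho$, and $K_0\preceq3G$. Let $w_b$ be the weight of the last displayed vector. From $F_{11}=g_1(\sum_bw_bp_b-1)$ we get $\sum_bw_bp_b\ge1/2$. Also $F_{1b}=\sqrt{g_1T}\,(w_b-1)p_b$, and $g_1T\sum_bp_b^2=\sum_bp_bg_1g_b\le1$. By the Cauchy--Schwarz and triangle inequalities,
\[
\frac{\sqrt{g_1T}}{2\sqrt r}\le\sqrt{g_1T}\,\Big(\sum_bw_b^2p_b^2\Big)^{1/2}\le\norm F+1\le\frac32 .
\]
So $r\ge g_1T/9$.

One of the two systems thus forces $r\ge\max\{1,|\mathcal E|/2,g_1T/9\}$. By \eqref{eq:split}, this maximum is at least $N(g)/14$.
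\end{proof}

\section{Theory}

\subsection{Our Main Theorems on RLSC}

If $\eps>h_1$, the zero classifier already has error at most $\eps\norm\alpha\norm y$ on the training span. We therefore assume $\eps\le h_1$.

\begin{theorem}\label{thm:main}
Let $X\in\R^{d\times n}$, $\lambda\ge0$, $0<\eps\le\min\{1/2,h_1\}$ and $r\ge CN_\eps$. Given only $X,\lambda,\eps$ and $r$, a deterministic polynomial-time algorithm finds a selection of $r$ features with the following property. For all $y\in\R^n$ and all test points $q=X\alpha+U^\perp\beta$,
\[
|\tilde f(q)-f(q)|\le\eps\norm\alpha\norm y+\frac{\theta(q)}{\sqrt{\sigma_{\min}^2+\lambda}}\norm\beta\norm y,\qquad 0\le\theta(q)\le7\sqrt{d/r}.
\]
If $\lambda=0$, the first term can be omitted. A randomized variant has the same property on every run, and in addition satisfies $\Ex\,\theta(q)^2\le5120\,d_\lambda/r$ for each fixed $q$.
\end{theorem}

\begin{proof}
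If $r\ge d$, keep all features and set $\theta=0$. Otherwise let $\Theta=\eps(P+\eps I)^{-1}\preceq I$, and let $z_i^T$ be the rows of $Y\Theta^{-1/2}$. Then $\sum_iz_iz_i^T=H\Theta^{-1}$ is the diagonal matrix of the scores. The score of direction $1$ is at least $1$, because $\eps\le h_1$. Let $Y_i$ be the $i$th row of $Y$, so that $\sum_i\norm{Y_i}^2=d_\lambda$. After sorting the coordinates, apply Lemma~\ref{lem:upper} with $m_0=0$ and
\[
\pi_i=\frac1{2d}+\frac{\norm{Y_i}^2}{2d_\lambda}.
\]
It gives $\|\Theta^{-1/2}E\Theta^{-1/2}\|\le1/2$, that is, $\pm E\preceq\Theta/2$. In particular $I+E\succeq I/2$, so \eqref{eq:id} applies. We treat its two terms in turn.

Inversion reverses the order of positive definite matrices, so
\[
I-\Theta\preceq(I+\Theta/2)^{-1}\preceq(I+E)^{-1}\preceq(I-\Theta/2)^{-1}\preceq I+\Theta .
\]
Hence $\pm\Delta\preceq P\Theta\preceq\eps I$, and the first term of \eqref{eq:id} is at most $\eps\norm\alpha\norm y$ in absolute value. If $\lambda=0$, then $P=0$ and this term vanishes.

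For the second term, define $\theta(q)=2\norm{Y^TWq_\perp}/\norm{q_\perp}$, with $\theta(q)=0$ if $q_\perp=0$. The stated error bound follows from $\norm{(I+E)^{-1}}\le2$ and $\norm{q_\perp}=\norm\beta$. By (c), $\max_iw_i\le8d/r$. Since $Y^TWY=H+E\preceq\frac32I$,
\[
\theta(q)^2\le4\norm{WY}^2\le4\cdot\frac{8d}{r}\cdot\frac32<\frac{49d}{r}.
\]
Finally, $Y^Tq_\perp=0$ gives $q_\perp^TWY=\sum_i(w_i-1)(q_\perp)_iY_i$. For the randomized variant, apply (d) to each coordinate of this vector:
\[
\Ex\norm{Y^TWq_\perp}^2\le\frac{640}{r}\sum_i\frac{(q_\perp)_i^2\norm{Y_i}^2}{\pi_i}\le\frac{1280\,d_\lambda}{r}\norm{q_\perp}^2 .\qedhere
\]
\end{proof}

If a test point $q$ is known at selection time, we can add the $\rho$ linear constraints $Y^T(W-I)q_\perp=0$ in Lemma~\ref{lem:upper}. Then $\theta(q)=0$ holds deterministically, with $O(N_\eps+\rho)$ features.

We next show that $N_\eps$ features are necessary. Call direction $j$ \emph{sensitive} if $h_j(1-h_j)\ge30\eps$, and \emph{saturated} if $1-h_j<2\eps$.

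\begin{theorem}\label{thm:lower}
Fix $\sigma_1\ge\dots\ge\sigma_\rho>0$, $\lambda>0$ and $\eps>0$. Suppose that some direction is sensitive, and that there are no more saturated directions than sensitive ones. This holds, in particular, whenever $\eps\le h_1(1-h_1)/30$. Then there is a matrix $X$ with these singular values such that every selection satisfying
\[
|\tilde f(X\alpha)-f(X\alpha)|\le\eps\norm\alpha\norm y\qquad\text{for all }\alpha,y\in\R^n
\]
has $\Omega(N_\eps)$ features, with a universal constant. The conclusion also holds, with $n=2\rho$, if the inequality is required only for $y\in\{\pm1\}^n$ but with $c_0\eps$ in place of $\eps$.
\end{theorem}

\begin{proof}
Let $g$ be the sorted list of all scores, and $g'$ the sorted list without the saturated directions. Let there be $k$ saturated and $k'\ge k$ sensitive directions. Their scores are at most $3$ and at least $30$, respectively. So $g'_j=g_j$ for $j\le k'$, and $g'_j\ge g_{j+k}$ for all $j\le\rho-k$.

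It follows that $g'_{\lceil j/2\rceil}\ge g_j$ for all $j\le\rho$. Indeed, the first relation applies if $\lceil j/2\rceil\le k'$, and otherwise $\lceil j/2\rceil+k\le j$. Thus $\mu_b(g)\le2\mu_{\lceil b/2\rceil}(g')$, and $N_\eps\le4N(g')$.

Take the vectors $z_i$ of Lemma~\ref{lem:lower} for the list $g'/30$. The vectors $\diag(g'/30)^{-1/2}z_i$ are the rows of a matrix $U'$ with orthonormal columns. Let $U$ be the direct sum of $U'$, on the unsaturated directions, and $I_k$, on the saturated ones. Set $X=U\Sigma V^T$ for any $V$ with orthonormal columns.

By \eqref{eq:id}, the assumed inequality means $\norm\Delta\le\eps$. The matrices $E$ and $\Delta$ are block diagonal. Restrict them to the unsaturated block, where $P\succeq2\eps I$. There
\[
0\prec I-\eps P^{-1}\preceq(I+E)^{-1}\preceq I+\eps P^{-1}.
\]
Inverting gives $\pm E\preceq\eps(P-\eps I)^{-1}\preceq3\eps(P+\eps I)^{-1}$. The bound by the last matrix is equivalent to $\norm{\sum_i(w_i-1)z_iz_i^T}\le3/30$. By Lemma~\ref{lem:lower} and \eqref{eq:scale}, the number of features is at least
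\[
\frac{N(g'/30)}{14}\ge\frac{N_\eps}{4\cdot900\cdot14}.
\]

For sign labels we use the theorem of \citet{Kashin}: for $n=2\rho$ there is $V\in\R^{n\times\rho}$ with orthonormal columns and $\norm{Vv}_1\ge c_0\sqrt n\norm v$ for all $v$. Choose this $V$. For $\alpha=Vv$ and $y=\operatorname{sign}(V\Delta v)$, the error equals $\norm{V\Delta v}_1\ge c_0\norm y\norm{\Delta v}$. So accuracy $c_0\eps$ on sign labels again implies $\norm\Delta\le\eps$.
\end{proof}

\begin{corollary}\label{cor}
Let $0<\eps\le1/2$ and let $k$ be a positive integer.
\begin{itemize}
\item[(i)] Always, $N_\eps\le\sum_b\min\{b,2h_b/\eps^2\}\le\min\{\rho(\rho+1)/2,\ 2d_\lambda/\eps^2\}$.
\item[(ii)] If $\sigma_j^2\le\lambda e^{k-j}$ for all $j$, then $N_\eps=O((k+\log(1/\eps))^2)$.
\item[(iii)] If $\sigma_j^2\le\lambda(k/j)^p$ for all $j$, where $p>1$, then $N_\eps=O_p(k^{2-1/p}\eps^{-2/p})$.
\item[(iv)] Suppose that $\sigma_j^2=\lambda(k/j)^p$ for all $j$, that $\eps\sqrt k$ is below a constant depending on $p$, and that $\rho\ge2B$, where $B=k^{1-1/p}(2/\eps)^{2/p}$. Then $\Omega_p(k^{2-1/p}\eps^{-2/p})$ features are necessary in the sense of Theorem~\ref{thm:lower}.
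\end{itemize}
\end{corollary}

\begin{proof}
The score of direction $j$ is at most $3h_j/(2\eps)$, which is nonincreasing in $j$. So the sorted scores satisfy $g_b\le3h_b/(2\eps)$. Also $g_1\le1+1/(4\eps)\le3/(4\eps)$. Now (i) follows from $\mu_b\le\min\{b,g_1g_b\}$. For (ii), split the sum in (i) at $b=k+\ln(2/\eps^2)$.

In (iii) we have $g_ag_b\le k(B/b)^p\min\{1,(k/a)^p\}$. Hence
\[
\mu_b\le k\min\{(B/b)^p,(B/b)^{p/(p+1)}\}.
\]
Comparison with an integral gives $N_\eps\le(p+1+\frac1{p-1})kB$.

In (iv), $h_j(1-h_j)\ge\frac14(k/j)^p$ for $j\ge k$. For small $\eps\sqrt k$ we have $B\ge2k$, the directions $k,\dots,2k$ are sensitive, and only directions $j<k$ can be saturated. So Theorem~\ref{thm:lower} applies. Moreover $g_b\ge\frac1{4\eps}(k/(k+b))^p$ for $b\le B$. Thus $\mu_b\ge\min\{k,g_kg_b\}=\Omega_p(k)$ for $k\le b\le B$, and $N_\eps=\Omega_p(kB)$.
\end{proof}

By (i), the randomized variant with $r=O(d_\lambda/\eps^2)$ achieves the second term of \eqref{eq:PD} in root mean square, and the first term on every run without the factor $\kappa_X$. The next theorem shows that neither bound on $\theta(q)$ can be improved in general.

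\begin{theorem}\label{thm:out}
Let $n$ be a power of two, let $d\ge2r$ be a multiple of $n$, and let $0\le\lambda\le1$. There is $X\in\R^{d\times n}$, with all singular values equal to $1$, for which the following holds. Suppose that a random selection of $r$ features satisfies
\[
\left(\Ex|\tilde f(q)-f(q)|^2\right)^{1/2}\le\tfrac14\norm\alpha\norm y+\theta\norm\beta\norm y
\]
for every fixed $q$ and $y\in\{\pm1\}^n$. Then $\theta\ge\frac1{10}\sqrt{n/d}$, which is $\Omega(\sqrt{d_\lambda/r})$ when $d=2r$. If the selection is deterministic, then $\theta\ge\frac14\sqrt{d/r-1}$.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be an orthonormal basis with entries $\pm1/\sqrt n$, and put $m=d/n$. The rows of $X$ form $n$ groups, and group $a$ consists of $m$ copies of $v_a^T/\sqrt m$. Then $K=I$, and $\tilde K$ is diagonal in the basis $(v_a)$.

Some feature $i$, say in group $a$, is dropped with probability at least $1/2$. Take $q=e_i$ and $y=\sqrt n\,v_a$. Then $\norm\alpha=1/\sqrt m$, $\norm\beta\le1$ and $f(q)\ge\norm y/(2\sqrt m)$. When $i$ is dropped, $\tilde f(q)=0$. Hence $\theta\ge(\frac1{2\sqrt2}-\frac14)/\sqrt m\ge\frac1{10}\sqrt{n/d}$.

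Now let the selection be deterministic. Some group $a$ has at most $r/n$ selected features. For $y=\sqrt n\,v_a$ we have $\tilde f(q)=q^T\xi$, where $\xi$ is supported on these features. The point $u=Xv_a$ is the normalized indicator vector of the group. Since $f(u)\ge\norm y/2$, the hypothesis gives $u^T\xi\ge\norm y/4$. By Cauchy--Schwarz, $(u^T\xi)^2\le(r/d)\norm\xi^2$.

The point $q=\xi-(u^T\xi)u$ is orthogonal to the training set, so $\alpha=0$ and $f(q)=0$. It satisfies $\tilde f(q)=\norm q^2$ and $\norm\beta=\norm q\ge\frac14\sqrt{d/r-1}\,\norm y$. The claim follows.
\end{proof}

On this training set, \eqref{eq:PD} with $\eps\le1/8$ would allow $\theta=1/4$. That is impossible for a deterministic selection once $d>2r$. The difficulty lies in Lemma~7 of \citet{PD}, which carries over to the deterministic setting an estimate that holds for random sampling and a fixed test point. Their argument for $\beta=0$ does not use that lemma.

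\subsection{Our Main Theorem on Ridge Regression}

For the ridge regression cost, the lower bound needs no condition on saturated directions.

\begin{theorem}\label{thm:ridge}
Fix singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$, $\lambda>0$ and $0<\eps\le h_1/20$. For every $X$ with these singular values, one can find in deterministic polynomial time a selection of $O(N(h/\eps))$ features such that
\[
|\cost_{\tilde K}(y)-\cost_K(y)|\le\eps\cost_K(y)\qquad\text{for all }y\in\R^n .
\]
For some $X$ with these singular values, every such selection has $\Omega(N(h/\eps))$ features.
\end{theorem}

\begin{proof}
By \eqref{eq:cost}, the guarantee is equivalent to $\norm{(I+E)^{-1}-I}\le\eps$. This follows from $\norm E\le\eps/2$, which Lemma~\ref{lem:upper} provides when applied to the rows of $Y/\sqrt\eps$.

Conversely, the guarantee implies $\norm E\le2\eps$. Take the vectors $z_i$ of Lemma~\ref{lem:lower} for $g=h/(20\eps)$, and let $U$ have rows $z_i^T\diag(g)^{-1/2}$. For $X=U\Sigma$ we have $\sum_i(w_i-1)z_iz_i^T=E/(20\eps)$, which has norm at most $1/10$. So at least $N(g)/14\ge N(h/\eps)/5600$ features are needed.
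\end{proof}

The same number of features also controls the fixed design risk. Let $y$ have mean $z$ and covariance $\sigma^2I$, and let $\tilde H=\tilde K(\tilde K+\lambda I)^{-1}$. Add the single constraint $\tr E=0$ in Lemma~\ref{lem:upper}. Then $\tr\tilde H=\tr(Y^TWY(I+E)^{-1})\le(1+\eps)d_\lambda$. Since $0\preceq\tilde H\preceq I$,
\[
\frac1n\Ex\|\tilde Hy-z\|^2\le\frac{\sigma^2\tr\tilde H+\cost_{\tilde K}(z)}{n}\le(1+\eps)\,\frac{\sigma^2d_\lambda+\cost_K(z)}{n}.
\]
The last fraction is the standard upper bound on the risk with all features \citep{Avron}.

\section{Conclusion}

The number of features needed to preserve the predictions of RLSC on the training span, or the cost of ridge regression, is governed by the function $N$ of \eqref{eq:N}. A deterministic unsupervised algorithm attains it, and under spectral decay it grows more slowly than $\eps^{-2}$. Outside the training span the worst-case rates are different, and an error independent of $d$ requires randomization or knowledge of the test point.

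Two questions remain. We do not know whether $N_\eps$ is optimal for prediction outside the range of Theorem~\ref{thm:lower}, for instance when saturated directions far outnumber sensitive ones. Also, our constants are large and we have run no experiments, so a practical algorithm with the same guarantees would be of interest.

\end{document}
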